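# Exact Regularity of Values and Saddle Sets for the Lexicographic Order, with Applications to Min-Max Control Problems

Claude

*Autonomous unpublished manuscript*

We determine which functions of a parameter are components of the upper value of a zero-sum game with compact strategy sets and continuous, lexicographically ordered costs. The second components are exactly the bounded functions whose strict sublevel sets are $F_\sigma$. When the minimizer has optimal strategies, the third components are exactly the bounded lower semianalytic functions, and each further criterion climbs one level of the hierarchy of C-sets. With two criteria, the parameters at which a saddle point exists can form any analytic set. All these examples are mixed extensions of $C^\infty$ games on cubes. For mixed games on a compact parameter set which have saddle points everywhere, we find a different exact class, consisting of Borel functions. Non-Borel values and saddle sets already occur for piecewise affine costs with rational coefficients, and for such costs the existence of a mixed saddle point is undecidable. We apply the results to linearized min-max control problems.

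*Keywords:* Lexicographic order, value function, saddle points, analytic sets, occupation measures.

*2020 Mathematics Subject Classification:* 49K35, 90C47, 91A05, 03E15, 28A05.

## 1. Introduction

Two vectors $z,z'\in\mathbb R^n$ satisfy $z\lesssim z'$ when they are equal, or when $z_j<z'_j$ at the first index $j$ where they differ. Caroff and Serea [7] study zero-sum games whose costs are ranked by this order. To a min-max control problem they attach an upper value $\Lambda^+$ and a lower value $\Lambda^-$, which are functions of the initial data. With one criterion and continuous data, these functions are continuous. We ask what happens with several criteria. *Which functions can be the $k$-th component of a lexicographic value? Which sets can be the set of initial data admitting a saddle point?*

It has been known since Fishburn [8] that lexicographic saddle points may fail to exist. The two values must also be distinguished. Indeed, for the cost $(uv,v)$ on $[-1,1]^2$ we have

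$$\min_u\max_v\,(uv,v)=(0,1),\qquad \max_v\min_u\,(uv,v)=(0,0). \tag{1}$$

Hence the minimax equality of [7, Theorems 5.3, 5.4 and 6.5] does not hold under the hypotheses stated there (see also Remark 7.2). We adopt the framework of [7], but do not use those theorems.

Our answers concern games with compact strategy sets and continuous costs, in the sense of Definition 2.2. Let $\mathcal S_2$ be the class of $F_\sigma$ sets and $\mathcal S_3$ the class of analytic sets. For $k\ge3$, let $\mathcal S_{k+1}$ be obtained by applying the Suslin operation to complements of sets of $\mathcal S_k$.

- For $k\ge2$, the $k$-th components of upper values of games in which the minimizer always has an optimal strategy are exactly the bounded functions with strict sublevel sets in $\mathcal S_k$ (Theorem 5.1). Without optimal strategies the same holds for $k=2$. For $k\geq 3$ we then prove measurability for the $\sigma$-algebra generated by $\mathcal S_k$ (Theorem 3.1).
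- The sets of parameters admitting a saddle point are exactly the analytic sets, already for two criteria and value identically zero (Theorem 4.1).
- For mixed games with a compact parameter set and a saddle point at every parameter, the $k$-th components, $k\ge2$, are exactly the uniform limits of linear combinations of indicators of $\boldsymbol\Sigma^0_{k-1}$ sets (Theorem 5.2).
- There are piecewise affine games whose mixed extensions have a non-Borel upper value or a non-Borel saddle set. No algorithm decides whether a rational piecewise affine game with two criteria has a mixed saddle point (Theorem 6.1).

All the games we construct are bilinear, so convexity does not prevent these phenomena. The main observation is that two criteria can impose on a mixed strategy $\mu$ a whole family of implications of the form "if $\mu$ charges the open set $P$, then it charges the open set $Q$". We combine it with two classical results. For the first see e.g. [4, Theorem A.1], and for the second see [10, Theorem 27.5].

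**Theorem 1.1.** (Whitney) *Every closed subset of $\mathbb R^m$ is the zero set of a bounded nonnegative $C^\infty$ function.*

**Theorem 1.2.** (Hurewicz) *In the space of nonempty compact subsets of a nondegenerate compact interval, with the Hausdorff distance, the uncountable sets do not form a Borel set.*

Non-Borel optimal values are familiar in stochastic control with Borel data [1, 2], and Prikry and Sudderth [13] study the measurability of the value of scalar games with measurable payoffs. In the scalar case, compactness and continuity remove these difficulties. The closest representation theorems we know are those of Bolte, Lê, Pauwels and Vaiter [4]. They realize lower semicontinuous functions as value functions of smooth bilevel programs, characterize the value functions of polynomial ones, and point out that bilevel problems can lead to non-Borel sets. Our use of Theorem 1.1 is the same as theirs. Bolte, Gaubert and Vigeral [3] note that the mixed value of a scalar semialgebraic game need not be semialgebraic, although in their example it is continuous. For equilibria of finite lexicographic games we refer to [5, 8, 14].

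Section 2 contains the definitions, and Section 3 the general regularity theorem. Saddle sets are characterized in Section 4 and values in Section 5. Section 6 deals with piecewise affine costs. Section 7 transfers the results to the control problem of [7].

## 2. Preliminaries

Throughout, $X$ is a nonempty closed subset of some $\mathbb R^d$. For a compact metric space $A$, we denote by $\mathcal P(A)$ the compact metrizable space of probability measures on $A$.

### 2.1. Infimum, values and saddle points

We use the infimum of [6] and [7, Definition 2.1].

**Definition 2.1.** Let $C\subset\mathbb R^n$ be nonempty and bounded. Put $C_0=C$ and $c_1=\inf_{z\in C}z_1$. We say that *stage $i$ is attained* if $\{z\in C_{i-1}: z_i=c_i\}$ is nonempty. In that case $C_i$ is this set, and otherwise $C_i=C_{i-1}$. With $\inf\emptyset=+\infty$, let

$$c_{i+1}=\sup_{m\ge1}\ \inf\{z_{i+1}: z\in C_i,\ |z_j-c_j|<1/m\text{ for }j\le i\}.$$

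Then $\overrightarrow{\inf}\,C=(c_1,\dots,c_n)$ and $\overrightarrow{\sup}\,C=-\overrightarrow{\inf}(-C)$. $\square$

If $C$ has a least element for $\lesssim$, for instance if $C$ is compact, then all stages are attained and this element is $\overrightarrow{\inf}\,C$. In the upper values constructed below, every stage before the last is attained. Our examples therefore do not depend on the rule used after an unattained stage.

**Definition 2.2.** A *game* consists of nonempty compact metric spaces $U,V$ and a bounded map $\Phi\colon X\times U\times V\to\mathbb R^n$ such that:

(i) $\Phi(x,\mu,\nu)$ is continuous in $\mu$ and in $\nu$ separately;

(ii) $\Phi(x,\mu,\nu)$ is continuous in $x$, uniformly with respect to $(\mu,\nu)$.

It is a *mixed game* if $U=\mathcal P(A)$ and $V=\mathcal P(B)$ for two cubes $A,B$, and

$$\Phi(x,\mu,\nu)=\iint l(x,a,b)\,d\mu(a)\,d\nu(b)$$

for a bounded continuous *kernel* $l$. A mixed game is *smooth* if $l$ is the restriction of a $C^\infty$ map. $\square$

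Maxima and minima of vectors are lexicographic. We put

$$F^+(x,\mu)=\max_{\nu\in V}\Phi(x,\mu,\nu),\qquad F^-(x,\nu)=\min_{\mu\in U}\Phi(x,\mu,\nu),$$

$$\Lambda^+(x)=\overrightarrow{\inf_{\mu\in U}}F^+(x,\mu),\qquad \Lambda^-(x)=\overrightarrow{\sup_{\nu\in V}}F^-(x,\nu).$$

A strategy $\mu$ is *optimal* at $x$ if it minimizes $F^+(x,\cdot)$. We always have $F^-(x,\nu)\lesssim\Phi(x,\mu,\nu)\lesssim F^+(x,\mu)$. The pair $(\mu,\nu)$ is a *saddle point* at $x$ if these three vectors coincide, and then they equal $\Lambda^+(x)=\Lambda^-(x)$. The *saddle set* is the set of $x$ at which a saddle point exists. Exchanging the players turns statements on $\Lambda^+$ into statements on $-\Lambda^-$.

### 2.2. Classes of sets and functions

Let $(D_s)$ be subsets of $X$ indexed by the nonempty finite sequences of natural numbers. The *Suslin operation* applied to this family gives

$$\bigcup_{\sigma\in\mathbb N^{\mathbb N}}\ \bigcap_{i\ge1}D_{\sigma|i}.$$

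Applied to closed sets, it yields the class $\mathcal S_3$ of analytic sets. The classes $\mathcal S_3,\mathcal S_4,\dots$ of the Introduction are the finite levels of Selivanovskii's hierarchy of C-sets [16]. They increase with $k$, strictly if $X$ is uncountable, and consist of universally measurable sets.

The Suslin operation is idempotent and includes countable unions and intersections; see [10, Sections 25 and 29]. Consequently, for $k\ge3$, the class $\mathcal S_k$ is closed under these three operations and contains the $\sigma$-algebra $\sigma(\mathcal S_{k-1})$.

**Definition 2.3.** For $k\ge2$, $\mathcal L_k$ is the class of bounded functions $g\colon X\to\mathbb R$ such that $\{g<c\}\in\mathcal S_k$ for all real $c$. $\square$

Thus $\mathcal L_3$ consists of the bounded lower semianalytic functions of [1]. We also use the Borel classes. The class $\boldsymbol\Sigma^0_1$ consists of the open sets, $\boldsymbol\Pi^0_m$ of the complements of $\boldsymbol\Sigma^0_m$ sets, and $\boldsymbol\Sigma^0_{m+1}$ of the countable unions of $\boldsymbol\Pi^0_m$ sets.

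**Lemma 2.4.** *Let $k\ge3$, let $Y$ be Polish and $U$ compact metric. Let $G\colon X\to Y$ be $\sigma(\mathcal S_{k-1})$-measurable and $M\subset X\times Y\times U$ be Borel. Then the set $\{x:\exists\mu,\ (x,G(x),\mu)\in M\}$ belongs to $\mathcal S_k$.*

**Proof.** The projection of $M$ on $X\times Y$ is analytic, so it results from the Suslin operation on closed sets. Their preimages under $x\mapsto(x,G(x))$ lie in $\sigma(\mathcal S_{k-1})\subset\mathcal S_k$. Preimages commute with the Suslin operation, which preserves $\mathcal S_k$. $\square$

## 3. Regularity of the upper value

**Theorem 3.1.** *Every game has the following properties:*

(i) *$\Lambda_1^+$ is continuous and $\Lambda^+_2\in\mathcal L_2$.*

(ii) *For $k\ge3$, $\Lambda^+_k$ is $\sigma(\mathcal S_k)$-measurable, hence universally measurable. If stages $1,\dots,k-1$ are attained at every $x$, then $\Lambda_k^+\in\mathcal L_k$.*

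(iii) *The saddle set is analytic.*

**Proof.** We write $F,\Lambda$ for $F^+,\Lambda^+$. If $\varphi,\theta$ are continuous on $V$ and $\min\theta=0$, compactness gives $\max_{\{\theta=0\}}\varphi=\inf_{M\in\mathbb N}\max_V(\varphi-M\theta)$. Therefore

$$F_{i+1}(x,\mu)=\inf_{M\in\mathbb N}\max_{\nu\in V}\Big[\Phi_{i+1}(x,\mu,\nu)-M\sum_{j\le i}|\Phi_j(x,\mu,\nu)-F_j(x,\mu)|\Big]. \tag{2}$$

Each $\Phi(\cdot,\cdot,\nu)$ is jointly continuous, so $F_1$ is lower semicontinuous. The maximum in (2) equals a supremum over a countable dense subset of $V$. Hence $F$ is Borel, by induction on $i$, and so is $F^-$. The saddle set is a projection of the Borel set $\{(x,\mu,\nu):F(x,\mu)=F^-(x,\nu)\}$, which proves (iii).

The continuity of $\Lambda_1$ follows from Definition 2.2(ii). The set $\Gamma=\{(x,\mu):F_1(x,\mu)\le\Lambda_1(x)\}$ is closed and its sections $\Gamma_x$ are nonempty, so stage 1 is attained. On $\Gamma$, formula (2) reads $F_2=\inf_M\psi_M$, where

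$$\psi_M(x,\mu)=\max_{\nu}\big[\Phi_2(x,\mu,\nu)+M(\Phi_1(x,\mu,\nu)-\Lambda_1(x))\big]$$

is lower semicontinuous. Since $U$ is compact, $\chi_M(x)=\min_{\mu\in\Gamma_x}\psi_M(x,\mu)$ is lower semicontinuous too. As $\Lambda_2=\inf_M\chi_M$, the set $\{\Lambda_2<c\}=\bigcup_{M,j}\{\chi_M\le c-1/j\}$ is $F_\sigma$. This proves (i).

Let $N_i$ be the set of $x$ at which stage $i$ is attained. We show by induction on $k\ge2$ that $\Lambda_1,\dots,\Lambda_k$ and $N_1,\dots,N_{k-1}$ are $\sigma(\mathcal S_k)$-measurable. The case $k=2$ is done. For $k\ge3$ and $I\subset\{1,\dots,k-1\}$, put

$$E(I)=\{x:\exists\mu,\ F_i(x,\mu)=\Lambda_i(x)\text{ for }i\in I\}.$$

Define $E(I,m,c)$ in the same way, with the additional requirements that $F_k(x,\mu)<c$ and that $|F_i(x,\mu)-\Lambda_i(x)|<1/m$ for all $i<k$. Lemma 2.4, with $G=(\Lambda_1,\dots,\Lambda_{k-1})$ and $Y=[-\infty,+\infty]^{k-1}$, shows that all these sets are in $\mathcal S_k$.

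On the set where the attained stages below $k-1$ form $I$, the set $N_{k-1}$ coincides with $E(I\cup\{k-1\})$. Hence $N_{k-1}\in\sigma(\mathcal S_k)$. On the set where the attained stages below $k$ form $I$, $\Lambda_k$ is the supremum over $m$ of the functions whose strict sublevel sets are $E(I,m,c)$. This completes the induction.

Finally, if all stages below $k$ are always attained, then $\Lambda_k$ is bounded and $\{\Lambda_k<c\}=E(\{1,\dots,k-1\},1,c)$. $\square$

## 4. Saddle points

Assertion (iii) of Theorem 3.1 has a converse.

**Theorem 4.1.** *Let $E\subset X$ be analytic. There is a smooth mixed game with two criteria and $A=B=[0,1]$ such that $\Lambda^+=\Lambda^-=(0,0)$ on $X$ and whose saddle set is $E$.*

The proof rests on a construction which is used again in Sections 5 and 6.

**Definition 4.2.** A *system of rules* consists of compact sets $K,R$ in Euclidean spaces, a closed set $Z\subset X\times K$, and relatively open sets $P,Q\subset K\times R$. Subscripts denote sections, and the rule with index $b\in R$ is written $P_b\Rightarrow Q_b$. A probability measure $\mu$ is *admissible* at $x$ if it is carried by $Z_x$ and

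$$\mu(P_b)>0\ \Longrightarrow\ \mu(Q_b)>0\qquad\text{for all }b\in R.\qquad\square$$

Any countable family of rules between open subsets of $K$ has this form. One takes $R=\{0\}\cup\{1/j:j\ge2\}$ and attaches the rule $\emptyset\Rightarrow\emptyset$ to the index $0$.

Given a system, choose cubes $A\supset K$ and $B\supset R$ and a point $b_0\in B\setminus R$. For countably many rules we take $B=[0,1]$ and $b_0=1$. Choose bounded continuous nonnegative functions $p(x,a)$, $q(a,b)$, $r(a,b)$ whose zero sets are, respectively, the closed sets

$$Z,\qquad \big((K\times R)\setminus Q\big)\cup(A\times\{b_0\}),\qquad \big((K\times R)\setminus P\big)\cup(A\times\{b_0\}). \tag{3}$$

By Theorem 1.1 these functions can be taken smooth. An *associated game* is a mixed game with kernel

$$l(x,a,b)=\big(p(x,a)-q(a,b),\ r(a,b),\ l_3(a),\dots,l_n(a)\big). \tag{4}$$

**Lemma 4.3.** *In an associated game, $F_1^+$ and $F_2^+$ are nonnegative, and both vanish at $(x,\mu)$ if and only if $\mu$ is admissible at $x$. Moreover, $F_i^+(x,\mu)=\int l_i\,d\mu$ for $i\ge3$.*

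**Proof.** Let $B_\mu=\{b:\int q(a,b)\,d\mu(a)=0\}$. This set is compact, contains $b_0$, and is contained in $R\cup\{b_0\}$. The measures $\nu$ maximizing $\Phi_1(x,\mu,\cdot)$ are those carried by $B_\mu$. Hence

$$F_1^+(x,\mu)=\int p(x,a)\,d\mu(a),\qquad F^+_2(x,\mu)=\max_{b\in B_\mu}\int r(a,b)\,d\mu(a). \tag{5}$$

The first quantity vanishes exactly when $\mu$ is carried by $Z_x$. For such $\mu$ and for $b\in R$, we have $b\in B_\mu$ exactly when $\mu(Q_b)=0$, and $\int r(a,b)\,d\mu(a)=0$ exactly when $\mu(P_b)=0$. Since $r(\cdot,b_0)=0$, the equivalence follows. The last assertion holds because $l_i$ does not depend on $b$. $\square$

**Lemma 4.4.** *Consider a system having an admissible measure at every $x$, and an open set $O\subset K$ meeting every $Z_x$. Add the rule $K\Rightarrow O$, indexed by a new isolated point, and form an associated game with $n=2$. Then $\Lambda^+=\Lambda^-=(0,0)$. There is a saddle point at $x$ if and only if the original system has an admissible measure $\mu$ at $x$ with $\mu(O)>0$.*

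**Proof.** Fix $x$, a point $a\in Z_x\cap O$, and a measure $\mu_0$ admissible for the original system. For $0<\varepsilon<1$ put $\mu_\varepsilon=(1-\varepsilon)\mu_0+\varepsilon\delta_a$. The new index is not in $B_{\mu_\varepsilon}$. An old index $b\in B_{\mu_\varepsilon}$ satisfies $\mu_0(Q_b)=0$, hence $\mu_0(P_b)=0$. By (5),

$$F_1^+(x,\mu_\varepsilon)=0,\qquad 0\le F_2^+(x,\mu_\varepsilon)\le\varepsilon\max r .$$

Thus $\Lambda^+(x)=(0,0)$. Since $F^-(x,\nu)\lesssim F^+(x,\mu_\varepsilon)$ for all $\varepsilon$, we also get $F^-(x,\nu)\lesssim(0,0)$ for all $\nu$. Equality holds for $\nu=\delta_{b_0}$, so $\Lambda^-(x)=(0,0)$.

A saddle point therefore exists exactly when $F^+(x,\mu)=(0,0)$ for some $\mu$. Lemma 4.3 concludes the proof. $\square$

**Proof of Theorem 4.1.** Write $E=\bigcup_\sigma\bigcap_iD_{\sigma|i}$ with $D_s$ closed. Let $K$ be the space of families $a=(a_s)$ of zeros and ones, indexed by all finite sequences $s$, including the empty one. We embed this Cantor space in $[0,1]$. Let

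$$Z=\{(x,a): x\in D_s\text{ whenever }s\ne\emptyset\text{ and }a_s=1\},$$

which is closed. Writing $sj$ for the sequence $s$ followed by $j$, we impose for every $s$ the rule

$$\{a_s=1\}\ \Rightarrow\ \bigcup_{j\in\mathbb N}\{a_{sj}=1\}.$$

Put $O=\{a_\emptyset=1\}$. The Dirac mass at the zero family is always admissible. The family whose only nonzero entry is $a_\emptyset$ lies in every $Z_x\cap O$.

If $x\in\bigcap_iD_{\sigma|i}$, the Dirac mass at the indicator of $\{\sigma|i:i\ge0\}$ is admissible and charges $O$. Conversely, let $\mu$ be admissible at $x$ with $\mu(O)>0$. By the rules and countable additivity, we can choose $\sigma$ term by term so that $\mu(a_{\sigma|i}=1)>0$ for all $i$. Since $\mu$ is carried by $Z_x$, this gives $x\in\bigcap_iD_{\sigma|i}\subset E$. It remains to apply Lemma 4.4. $\square$

**Corollary 4.5.** *The kernels whose mixed extension has a saddle point do not form a Borel subset of $C([0,1]^2;\mathbb R^2)$.*

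**Proof.** Take a non-Borel analytic set $E\subset[0,1]$ in Theorem 4.1. It is the preimage of this set of kernels under the continuous map $x\mapsto l(x,\cdot,\cdot)$. $\square$

Thus no Borel condition on the kernel is both necessary and sufficient for the existence of a lexicographic saddle point.

## 5. Characterization of the values

### 5.1. Upper values

**Theorem 5.1.** *Let $k\ge2$ and $g\colon X\to\mathbb R$. The following assertions are equivalent:*

(i) *$g\in\mathcal L_k$;*

(ii) *$g=\Lambda^+_k$ for a game in which the minimizer has an optimal strategy at every $x$;*

(iii) *$g=\Lambda_k^+$ for a smooth mixed game with $k$ criteria, $A=[0,1]^{k-1}$ and $B=[0,1]$, in which the minimizer has an optimal Dirac mass at every $x$.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.1. Assume (i). Since the last criterion can be composed with an increasing affine map, we may suppose that $0\le g\le1$.

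*The case $k=2$.* For each rational $c\in(0,1]$, write $\{g<c\}$ as a countable union of closed sets. This gives closed sets $D_j$ and numbers $c_j\in(0,1]$ such that

$$g(x)=\inf\big(\{1\}\cup\{c_j:x\in D_j\}\big).$$

Embed $K=\{0,1\}^{\mathbb N}$ in $[0,1]$. Choose bounded smooth nonnegative functions $p,q$ whose zero sets are, respectively,

$$\{(x,a)\in X\times K: x\in D_j\text{ whenever }a_j=1\},$$

$$\{(a,b)\in K\times[0,1]: b\le c_j\text{ whenever }a_j=1\}\cup([0,1]\times\{0\}).$$

Let $l=(p-q,\ b)$. As in (5), $F_1^+(x,\mu)=\int p\,d\mu\geq 0$. When this integral vanishes,

$$F_2^+(x,\mu)=\max B_\mu=\inf\big(\{1\}\cup\{c_j:\mu(a_j=1)>0\}\big)\ge g(x).$$

The Dirac mass at $(1_{D_j}(x))_j$ gives $F^+=(0,g(x))$, so it is optimal.

*The case $k\ge3$: the game.* Put $E_c=\{g<c\}$ and $\mathcal E_k=\{E_c:c\in\mathbb Q\cap(0,1]\}$. We define countable families $\mathcal E_h\subset\mathcal S_h$ for $h=k,\dots,3$ by descending induction. Represent each $E\in\mathcal E_h$ as

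$$E=\bigcup_\sigma\bigcap_{i\ge1}D_{h,E,\sigma|i}.$$

Here the sets $D_{h,E,s}$ are closed if $h=3$, and have complements in $\mathcal S_{h-1}$ if $h>3$. In the latter case, $\mathcal E_{h-1}$ is the family of all these complements.

Let $K$ be the space of pairs $(a,t)$, where $t\in[0,1]$ and $a=(a_{h,E,s})$ is a family of zeros and ones. The indices satisfy $3\le h\le k$ and $E\in\mathcal E_h$, and $s$ is any finite sequence, possibly empty. Choose weights $\varepsilon_{h,E}>0$ with $\sum_E\varepsilon_{h,E}\le1$ and put

$$l_h(a,t)=\sum_{E\in\mathcal E_h}\varepsilon_{h,E}\,(1-a_{h,E,\emptyset})\quad(3\le h<k),\qquad l_k(a,t)=t.$$

Let $e$ be an embedding in $[0,1]$ of the Cantor space of families $a$. We embed $K$ in $[0,1]^{k-1}$ by the map $(e,l_3,\dots,l_k)$. The functions $l_h$ then become coordinates, so they are smooth.

The closed set $Z$ is defined by the following conditions, for $s\ne\emptyset$:

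$$a_{3,E,s}=1\ \text{ implies }\ x\in D_{3,E,s}, \tag{6}$$

$$a_{h,E,s}\cdot a_{h-1,E',\emptyset}=0\quad\text{if }h>3\text{ and }E'=X\setminus D_{h,E,s}. \tag{7}$$

The rules are

$$\{a_{h,E,s}=1\}\Rightarrow\bigcup_j\{a_{h,E,sj}=1\},\qquad\qquad\{t<c\}\Rightarrow\{a_{k,E_c,\emptyset}=1\}, \tag{8}$$

for all indices $(h,E,s)$ and all rational $c\in(0,1]$. We take a smooth associated game (4).

*An admissible point.* Fix $x$. For every pair $(h,E)$ with $x\in E$, choose $\sigma$ with $x\in\bigcap_iD_{h,E,\sigma|i}$, and set $a^x_{h,E,\sigma|i}=1$ for $i\ge0$. Set all other entries equal to zero. Then $a^x_{h,E,\emptyset}=1_E(x)$, and $a^x_{h,E,s}=1$ with $s\neq\emptyset$ implies $x\in D_{h,E,s}$. It follows that $\omega=(a^x,g(x))$ satisfies (6) and (7), and that $\delta_\omega$ obeys (8).

*Optimality.* Let $\mu$ be admissible at $x$ and put $m_{h,E}=\mu(a_{h,E,\emptyset}=1)$. We claim that, for $3\le h\le k$,

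$$\int l_i\,d\mu=l_i(\omega)\ \text{ for }3\le i<h\quad\Longrightarrow\quad m_{h,E}\le1_E(x)\ \text{ for all }E\in\mathcal E_h. \tag{9}$$

For $h<k$, the conclusion of (9) gives $\int l_h\,d\mu\ge l_h(\omega)$, with equality only if $m_{h,E}=1_E(x)$ for all $E\in\mathcal E_h$.

We prove (9) by induction on $h$. Suppose that its hypothesis holds and that $m_{h,E}>0$. The first rules in (8) provide $\sigma$ such that $\mu(a_{h,E,\sigma|i}=1)>0$ for all $i$. If $h=3$, then $x\in E$ by (6).

If $h>3$, the induction hypothesis and the equality case above give $m_{h-1,E'}=1_{E'}(x)$ for all $E'\in\mathcal E_{h-1}$. For $i\geq1$ and $E'=X\setminus D_{h,E,\sigma|i}$, condition (7) forces $m_{h-1,E'}<1$. Hence $x\in D_{h,E,\sigma|i}$ for all $i\geq1$, and again $x\in E$. This proves (9).

Finally, suppose that $\int l_i\,d\mu=l_i(\omega)$ for $3\le i<k$. By (9) and the last rules in (8), $\mu(t<c)=0$ for every rational $c\in(0,g(x)]$. Therefore $\int l_k\,d\mu\ge g(x)$.

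By Lemma 4.3, $\delta_\omega$ is optimal and $\Lambda_k^+(x)=g(x)$. $\square$

For $X=\mathbb R$, the second component can thus be the indicator of the irrationals. With three criteria, the upper value can be $(0,0,g)$ for any bounded lower semianalytic $g$. In particular, three is the least number of criteria for which a value can be non-Borel.

### 5.2. Games with saddle points

The answer changes when saddle points exist everywhere. In the next theorem the kernels are continuous, and smoothness is not asserted.

**Theorem 5.2.** *Let $X$ be compact, $k\ge2$ and $g\colon X\to\mathbb R$. The following assertions are equivalent:*

(i) *$g$ is the $k$-th component of the value of a mixed game having a saddle point at every $x$;*

(ii) *$g$ is a uniform limit of finite linear combinations of indicators of $\boldsymbol\Sigma^0_{k-1}$ sets.*

**Proof.** The class $\boldsymbol\Sigma^0_{i}$ contains $X$ and is closed under finite intersections. So the linear span of its indicators contains the indicators of all finite Boolean combinations of its members.

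Assume (i). We solve the criteria one after another, as is done for matrix games in [14]. Let $\mathcal K$ be the space of triples $\kappa=(x,U',V')$, where $U'\subset U$ and $V'\subset V$ are nonempty, compact and convex. It is compact for the maximum of the Euclidean and Hausdorff distances.

By the scalar minimax theorem, $\Phi_i(x,\cdot,\cdot)$ has a value $w_i(\kappa)$ on $U'\times V'$, and its saddle points there form a product of two nonempty compact convex sets. Since $\Phi$ is uniformly continuous, $w_i$ is continuous on $\mathcal K$. For the same reason, given a closed set $C\subset U$, the triples for which the minimizer has an optimal strategy in $C$ form a closed subset of $\mathcal K$. The same holds for the maximizer.

Put $U_0(x)=U$ and $V_0(x)=V$. Let $U_i(x)\times V_i(x)$ be the set of saddle points of $\Phi_i(x,\cdot,\cdot)$ on $U_{i-1}(x)\times V_{i-1}(x)$, and let $\kappa_i(x)=(x,U_i(x),V_i(x))$. The first $i-1$ criteria are constant on $U_{i-1}(x)\times V_{i-1}(x)$. By induction, a lexicographic saddle point therefore lies in every $U_i(x)\times V_i(x)$. Hence $g=w_k\circ\kappa_{k-1}$.

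Suppose that preimages of open sets under $\kappa_{i-1}$ are $\boldsymbol\Sigma^0_i$, which is true for $i=1$. Then $\{x:U_i(x)\cap C=\emptyset\}$ is $\boldsymbol\Sigma^0_i$ for closed $C$, and likewise for $V_i$. Cover $X$, $U$ and $V$ by finitely many closed sets of diameter at most $1/j$. Partition $X$ according to which of these sets contain $x$, meet $U_i(x)$, or meet $V_i(x)$. The cells are Boolean combinations of $\boldsymbol\Sigma^0_i$ sets, and $\kappa_i$ has oscillation at most $1/j$ on each of them.

The preimage of an open set under $\kappa_i$ is a union of cells of these countably many partitions. It is thus $\boldsymbol\Sigma^0_{i+1}$, and the induction continues. The partitions for $i=k-1$, together with the uniform continuity of $w_k$, give (ii).

Conversely, assume (ii) and put $m=k-1$. There is a countable family $\mathcal D_m$ of $\boldsymbol\Pi^0_m$ sets such that $g$ is a uniform limit of functions of finitely many of their indicators. Hence

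$$g(x)=\varphi\big((1_D(x))_{D\in\mathcal D_m}\big),$$

where $\varphi$ is uniformly continuous on a subset of $\{0,1\}^{\mathcal D_m}$. We extend $\varphi$ continuously to the whole product.

For $h=m,\dots,2$, write the complement of each $D\in\mathcal D_h$ as a countable union of $\boldsymbol\Pi^0_{h-1}$ sets, called the children of $D$. Let $\mathcal D_{h-1}$ be the family of all these children. Let $K\subset[0,1]$ be a copy of the space of families $(a_{h,D})$ of zeros and ones, with $1\le h\le m$ and $D\in\mathcal D_h$. Let $Z\subset X\times K$ be the closed set where $a_{1,D}=1$ implies $x\in D$, and where $a_{h,D}\,a_{h-1,D'}=0$ for every child $D'$ of $D\in\mathcal D_h$. With positive summable weights, define

$$\pi_1(x,a)=\operatorname{dist}((x,a),Z),\qquad \pi_{h+1}(x,a)=\sum_{D\in\mathcal D_h}\varepsilon_{h,D}(1-a_{h,D})\quad(1\le h<m).$$

The last functions are extended continuously from $K$ to $[0,1]$.

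Put $a^x_{h,D}=1_D(x)$, so that $\pi_1(x,a^x)=0$. If $\pi_1(x,a)=0$, then $a\in Z_x$ and $a_{1,\cdot}\le a^x_{1,\cdot}$. If $a\in Z_x$ and $a_{h,\cdot}\le a^x_{h,\cdot}$, then $\pi_{h+1}(x,a)\ge\pi_{h+1}(x,a^x)$. Equality forces $a_{h,\cdot}=a^x_{h,\cdot}$. In that case $a_{h+1,\cdot}\le a^x_{h+1,\cdot}$, because a point outside $D$ lies in a child of $D$. Thus $a^x$ minimizes $\pi(x,\cdot)$ lexicographically, and every minimizer $a$ lies in $K$ and satisfies $a_{m,\cdot}\le a^x_{m,\cdot}$.

Take $A=B=[0,1]$ and $l_i(x,a,b)=\pi_i(x,a)-\pi_i(x,b)$ for $i\le m$. Let $l_k$ be a continuous extension of the function $\varphi(a_{m,\cdot}\vee b_{m,\cdot})$ on $K\times K$, where $\vee$ is the coordinatewise maximum. For all $a,b\in[0,1]$ we then have

$$l(x,a^x,b)\lesssim(0,\dots,0,g(x))\lesssim l(x,a,a^x).$$

Integration preserves lexicographic inequalities, as one sees by examining the coordinates in order. Hence $(\delta_{a^x},\delta_{a^x})$ is a saddle point, and (i) holds. $\square$

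## 6. Piecewise affine games

In Sections 4 and 5, complicated sets were built into the kernels. We now show that finitely many linear inequalities are enough.

A set is *semilinear* if it is a finite Boolean combination of half-spaces with rational coefficients. A map is *piecewise affine* if it is continuous and has a semilinear graph. By Fourier–Motzkin elimination, projections of semilinear sets are semilinear and can be computed. In particular, the distance to a nonempty compact semilinear set, for the maximum norm $|\cdot|$, is piecewise affine and can be computed.

**Theorem 6.1.** *Consider mixed games with piecewise affine kernels.*

(i) *There is such a game with $X=[0,1]$ and three criteria for which $\Lambda^+=(0,0,1-1_E)$, where $E$ is analytic and not Borel.*

(ii) *There is such a game with $X=[0,1]$ and two criteria for which $\Lambda^+=\Lambda^-=(0,0)$ and the saddle set is $E$.*

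(iii) *For two criteria and no parameter, the existence of a saddle point is $\Sigma^1_1$-hard under computable reductions. In particular, it is undecidable.*

The following lemma uses rules to force the support of a strategy to be invariant under a map, and part of it to be perfect.

**Lemma 6.2.** *Let $m\ge2$, and let $X\subset[0,1]$ and $D\subset[0,1]^m$ be compact and semilinear. Let $T\colon D\to[0,1]^m$ and $\iota\colon X\times[0,1]\to[0,1]^m$ be piecewise affine. Put*

$$H(x)=\{s\in[0,1]:\ \iota(x,s),\ T\iota(x,s),\ T^2\iota(x,s),\dots\text{ all lie in }D\},$$

*and $E=\{x:H(x)\text{ is uncountable}\}$. One can compute two mixed games with piecewise affine kernels as follows. The first has $\Lambda^+=(0,0,1-1_E)$. The second has $\Lambda^+=\Lambda^-=(0,0)$ and saddle set $E$.*

**Proof.** In $A=[0,1]^{m+1}$, place disjoint rational affine copies of the cube $[0,1]^m$, of $O=X\times[0,1]$, and of a point $*$. Put

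$$K=D\cup O\cup\{*\},\qquad Z_x=D\cup(\{x\}\times[0,1])\cup\{*\}.$$

Let $\widetilde T\colon K\to A$ equal $T$ on $D$ and $\iota$ on $O$, and fix $*$. We impose the rules

$$\{z\in K:|\widetilde Tz-b|<\rho\}\ \Rightarrow\ \{z\in K:|z-b|<\rho\}, \tag{10}$$

$$\{(y,s)\in O:|s-s_0|<\rho\}\ \Rightarrow\ \{(y,s)\in O:0<|s-s_0|<\rho\}. \tag{11}$$

They are indexed by $(b,\rho)\in A\times[0,1]$ and by $(s_0,\rho)\in[0,1]^2$, and $R$ is the disjoint union of these two cubes. The sets (3) are compact and semilinear. We take for $p,q,r$ the distances to them.

Let $\mu$ have support $S\subset Z_x$. A relatively open subset of $K$ has positive measure exactly when it meets $S$. Since $S$ is closed, the rules (10) are equivalent to $\widetilde T(S)\subset S$. The rules (11) hold exactly when the compact set $S'=\{s:(x,s)\in S\cap O\}$ has no isolated point. So if $\mu$ is admissible and $\mu(O)>0$, then $S'$ is a nonempty perfect subset of $H(x)$, and $x\in E$.

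Conversely, let $x\in E$. The set $H(x)$ is compact and uncountable, so it contains a nonempty perfect set $S'$. The set

$$S=(\{x\}\times S')\ \cup\ \overline{\bigcup_{j\ge0}T^j\iota(x,S')}$$

is a compact subset of $Z_x$ with $\widetilde T(S)\subset S$. Every probability measure with support $S$ is admissible, and such a measure can give $O$ any mass in $(0,1)$.

The measure $\delta_*$ is always admissible, and $O$ is open in $K$ and meets every $Z_x$. Lemma 4.4 therefore gives the second game. For the first game, use (4) with

$$l_3(z)=\min\{1,\ \operatorname{dist}(z,O)/\operatorname{dist}(O,K\setminus O)\}.$$

By Lemma 4.3, the first two stages are attained with value $0$, and $\Lambda_3^+(x)$ is the infimum of $1-\mu(O)$ over admissible $\mu$. This infimum is $1-1_E(x)$. $\square$

**Proof of Theorem 6.1.** We code a sequence of digits $d_i\in\{0,1,2\}$ by the number $\sum_{i\ge1}2d_i5^{-i}$. The intervals $J_d=[2d/5,(2d+1)/5]$ are pairwise disjoint. A code with first digit $d$ lies in $J_d$, and the map $y\mapsto5y-2d$ deletes that digit.

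For (i) and (ii), take $m=3$, $\iota(x,s)=(s,s,x)$ and

$$D=\big([0,1]^2\times(J_0\cup J_1)\big)\cup\big([0,1]\times\{0,1\}\times J_2\big),$$

$$T(s,t,y)=\begin{cases}\big(s,\ \min\{1,\max\{0,2t-d\}\},\ 5y-2d\big)&\text{if }y\in J_d,\ d\in\{0,1\},\\ (s,\ s,\ 5y-4)&\text{if }y\in J_2.\end{cases}$$

For a nonempty binary word $w$, let $I_w$ be the open dyadic interval of length $2^{-|w|}$ whose left endpoint has binary expansion $0.w$. Suppose that $x$ codes the sequence $w_1\,2\,w_2\,2\cdots$, where the $w_i$ are nonempty binary words. Starting from $t=s$, after the digits of $w_i$ have been deleted we have $t\in(0,1)$ exactly when $s\in I_{w_i}$. The next digit is $2$. The orbit then leaves $D$ if $t\in(0,1)$, and otherwise $t$ is reset to $s$. Consequently

$$H(x)=[0,1]\setminus\bigcup_iI_{w_i}.$$

Enumerate all nonempty binary words as $w^1,w^2,\dots$. Given a nonempty compact set $L\subset[1/2,1]$, let $w_i=w^i$ if $I_{w^i}\cap L=\emptyset$, and let $w_i$ be the word $0$ otherwise. Let $x_L$ code $w_1\,2\,w_2\,2\cdots$. Each condition $I_{w^i}\cap L=\emptyset$ is closed in $L$, and $x_L$ depends continuously on the sequence of their truth values. So $L\mapsto x_L$ is Borel.

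Moreover, $L\subset H(x_L)$, and $H(x_L)\setminus L$ consists of dyadic rationals. Hence $x_L\in E$ exactly when $L$ is uncountable. By Theorem 1.2, $E$ is not Borel. Lemma 6.2 provides the two games, and $E$ is analytic by Theorem 3.1(iii).

For (iii), recall that the existence of an infinite branch in a computable tree $\tau$ on $\mathbb N$ is a $\Sigma^1_1$-complete problem [15, Chapter 16]. Let $\tau'$ be the computable binary tree of all prefixes of the words

$$0^{n_1}1\varepsilon_1\ \cdots\ 0^{n_j}1\varepsilon_j\,0^i,\qquad (n_1,\dots,n_j)\in\tau,\quad \varepsilon_1,\dots,\varepsilon_j\in\{0,1\},\quad i\ge0.$$

Its branches with infinitely many ones correspond to pairs formed by a branch of $\tau$ and an arbitrary binary sequence. Its other branches form a countable set. Thus $\tau'$ has uncountably many branches exactly when $\tau$ has a branch.

Construct a Turing machine with three work symbols and a separate infinite binary input. It reads the input one digit at a time, tests whether the word read so far belongs to $\tau'$, and halts if it does not. We simulate it by a piecewise affine map, as in [11, 12]. A configuration is coded by the point of $[0,1]^4$ consisting of a rational label of the state, the codes of the two halves of the work tape, and the code of the unread input. A step only changes the state and deletes or inserts leading digits. It is therefore affine on each of the pairwise disjoint boxes

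$$\{\text{label}\}\times J_d\times J_{d'}\times J_{d''},\qquad d,d'\in\{0,1,2\},\quad d''\in\{0,1\}.$$

Let $D$ be the union of the boxes with a non-halting state, and let $T$ be the resulting map. Take $X=\{0\}$, and let $\iota(0,s)$ be the initial configuration with input coordinate $s$.

An orbit which stays in $D$ reads infinitely many input digits, since each membership test terminates. Hence $H(0)$ is exactly the set of codes of branches of $\tau'$. The second game of Lemma 6.2 is computable from a program for $\tau$, and it has a saddle point exactly when $\tau$ has an infinite branch. $\square$

**Remark 6.3.** The irregularity in Theorem 6.1 comes from the use of mixed strategies. In pure strategies the same kernels have values with semilinear graphs, by Fourier–Motzkin elimination. Also, piecewise affine kernels cannot be replaced by polynomial ones in (i) and (ii). A polynomial kernel involves finitely many moments, which range over compact semialgebraic sets. The values and the saddle set are then semialgebraic by the Tarski–Seidenberg theorem.

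## 7. Application to min-max control problems with vector costs

### 7.1. The linearized problem

We recall the setting of [7, Section 6], which extends that of [9]. Two players control the separated dynamics

$$\dot y^1=f^1(t,y^1,u),\qquad \dot y^2=f^2(t,y^2,v),\qquad t\in[t_0,T],$$

with states $y^1\in\mathbb R^N$ and $y^2\in\mathbb R^M$. The controls take values in compact metric spaces. The maps $f^1,f^2$ are bounded, uniformly continuous, and Lipschitz in time and state uniformly in the control. We assume that the running cost $h(t,y^1,u,y^2,v)$ and the terminal cost $l(y^1,y^2)$ are bounded and continuous, with values in $\mathbb R^n$. In [7] one has $n=2$.

The parameter is $x=(t_0,y_0^1,y_0^2)\in X=[0,T]\times\mathbb R^{N+M}$. A control determines a pair of measures: the normalized occupation measure of time, state and control, and the Dirac mass at the final state. The constraint set $\Theta^i(x)$ of player $i$ is the closed convex hull of these pairs [7, Corollary 6.1].

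For $\gamma\in\Theta^1(x)$ and $\eta\in\Theta^2(x)$, the pair $\gamma\otimes\eta$ is formed by multiplying the disintegrations in time of the first components, and multiplying the second components. The cost is

$$J(x,\gamma,\eta)=(T-t_0)\int h\,d(\gamma\otimes\eta)_1+\int l\,d(\gamma\otimes\eta)_2 .$$

The values are $\Lambda^+=\overrightarrow{\inf}_\gamma\overrightarrow{\sup}_\eta J$ and $\Lambda^-=\overrightarrow{\sup}_\eta\overrightarrow{\inf}_\gamma J$. We denote by $W^\pm$ the values obtained by playing control against control.

### 7.2. Regularity of the values and saddle points

**Theorem 7.1.** (1) *Under the above assumptions, all the conclusions of Theorem 3.1 hold for the linearized problem. In particular, its values are always universally measurable, and they are Borel when $n\le2$.*

(2) *Consider the system*

$$\dot\xi=0,\qquad \dot a=u\in A,\qquad \dot b=v\in B,\qquad T=1,\qquad h=0, \tag{12}$$

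*where $A,B$ are cubes, $y^1=(\xi,a)$ with $\xi\in\mathbb R^d$, and $y^2=b$. Restrict it to the initial data with $t_0=0$, $a=0$ and $b=0$, regarded as a copy of $\mathbb R^d$. For suitable cubes and a suitable bounded $C^\infty$ terminal cost:*

- *with $k\ge2$ criteria, $\Lambda^+_k=W_k^+$ is any prescribed function of $\mathcal L_k$;*
- *with two criteria, $\Lambda^+=\Lambda^-=(0,0)$ and the saddle set is any prescribed analytic set.*

*For $d=1$ and suitable bounded piecewise affine terminal costs, $\Lambda^+$ is non-Borel with three criteria, and the saddle set is non-Borel with two.*

**Proof.** (1) Let $\mathcal R^i$ be the compact metrizable space of relaxed controls of player $i$ on $[0,1]$, and rescale time by $t(s)=t_0+s(T-t_0)$. Ordinary controls are dense in $\mathcal R^i$, and the trajectory depends continuously on the relaxed control, for uniform convergence [17]. Hence $\Theta^i(x)$ is the set of averages of relaxed occupation pairs with respect to the measures of $\mathcal P(\mathcal R^i)$.

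By Fubini's theorem, the cost of the averages given by $\mu$ and $\nu$ is $\Phi(x,\mu,\nu)=\iint j(x,\rho,\sigma)\,d\mu(\rho)\,d\nu(\sigma)$, where

$$j(x,\rho,\sigma)=(T-t_0)\int_0^1\!\iint h\big(t(s),y^1_{t(s)},u,y^2_{t(s)},v\big)\,\rho_s(du)\,\sigma_s(dv)\,ds+l(y_T^1,y_T^2).$$

The function $j$ is bounded. It is separately continuous in $\rho$ and $\sigma$, because convergence of relaxed controls implies convergence of the integrals of bounded functions which are measurable in time and continuous in the control. By Gronwall's lemma and uniform continuity on compact sets, $j$ is continuous in $x$, uniformly in $(\rho,\sigma)$.

Dominated convergence now shows that $\Phi$ is a game in the sense of Definition 2.2. The values and the existence of saddle points are unchanged by these surjective parametrizations of the sets $\Theta^i(x)$. So Theorem 3.1 applies.

(2) From the given initial data, the reachable sets of (12) at time $1$ are $\{\xi\}\times A$ and $B$. The terminal measures of the players therefore range over $\delta_\xi\otimes\mathcal P(A)$ and $\mathcal P(B)$. Thus the linearized problem is the mixed game with kernel $l(\xi,a,b)$, and $W^\pm$ are its values in pure strategies.

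We use the kernels of Theorems 5.1, 4.1 and 6.1. The smooth ones are multiplied by a cutoff in $(a,b)$ equal to $1$ on $A\times B$. The piecewise affine ones are composed with the coordinatewise projection on $[0,1]\times A\times B$. In Theorem 5.1 the minimizer has an optimal Dirac mass, and in any mixed game the maximizer has a best reply which is a Dirac mass. Hence $W^+=\Lambda^+$ in that case. $\square$

**Remark 7.2.** In (12), take $A=B=[-1,1]$ and a bounded continuous cost equal to $(ab,b)$ on $A\times B$. Then $J$ depends only on the means of the two terminal measures, and (1) gives $\Lambda^+=(0,1)$ and $\Lambda^-=(0,0)$. In contrast with the scalar case [9], linearization does not guarantee the existence of a value.
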